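# A Short Analysis of Mini-Batch Primal and Dual Methods for SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the duality gap guarantee of Takáč, Bijral, Richtárik and Srebro for mini-batched stochastic dual coordinate ascent (SDCA). The proof evaluates one inequality at two comparison points and sums the results. It avoids the induction with a time-varying parameter on which the known proof rests. It covers every convex Lipschitz loss, loses nothing in the constants, and halves one of the three iteration requirements. We also include a self-contained proof of the companion guarantee for mini-batched Pegasos.

## 1. Introduction

Pegasos and SDCA train a linear Support Vector Machine (SVM) by looking at one random example per iteration. Looking at $b$ of the $n$ examples at once lets the work be shared among processors, which pays off if the number of iterations drops accordingly.

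Takáč et al. (2013) proved that it does when the data has small spectral norm. Their main result (their Theorem 2) says that "safe" mini-batched SDCA reaches expected duality gap $\epsilon$ within $\tilde O\big(\frac nb+\frac{\beta_b}{b}\frac1{\lambda\epsilon}\big)$ iterations. Here $\lambda$ is the regularization parameter, and $\beta_b$ is determined by the spectral norm.

Their proof bounds the progress of one step in terms of the duality gap and a free parameter $s$, and then solves the resulting family of recurrences. It unrolls the recurrence with $s=1$ up to a time $t_0$. It then posits the bound $2\beta_b/(\lambda(2n+b(t-t_0)))$ on the dual suboptimality and verifies it by induction, using the matching schedule $s=2n/(2n+b(t-t_0))$ and the AM–GM inequality. Finally it averages, with a third choice of $s$.

In this paper we show that this family of recurrences need not be solved. We compare an SDCA step with an *arbitrary* feasible point (Lemma 2). Comparing with the dual optimum gives a potential $\Phi_t$ such that
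$$\Phi_{t+1}\le\Phi_t-\tfrac bn e_t,\qquad e_t-\tfrac{\beta_b}{2\lambda n}\le\Phi_t\le e_t,$$
where $e_t$ is the expected dual suboptimality. Both the initial geometric decay and the later $1/t$ decay can be read off from this line, with no bound to guess and no schedule to design. A second comparison point turns dual suboptimality into duality gap.

Section 3 contains the sampling bound and treats Pegasos (Theorem 1). Section 4 proves the main result (Theorem 2), using only Section 2 and Lemma 1. We write the argument for the hinge loss, and check in Appendix A that it applies to all convex Lipschitz losses. No result from the papers cited below is assumed.

**Related Work.** The inductive proof is due to Shalev-Shwartz & Zhang (2013), for $b=1$. It is reused for proximal and distributed variants (Shalev-Shwartz & Zhang, 2012; Zheng et al., 2016), and the same iteration requirements appear in Takáč et al. (2015) and Dünner et al. (2016). It is the simplest earlier proof of the theorem that we know. Lacoste-Julien et al. (2013) obtain the same serial rate through a closely related Frank–Wolfe recurrence. The short treatments of Shalev-Shwartz (2015) and Fareed & Lodhi (2026) need a smooth loss, and so exclude SVMs. We keep two pieces of the earlier proof: the sampling bound of Takáč et al. (2013) and the averaging step of Shalev-Shwartz & Zhang (2013).

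Adding a squared distance to the suboptimality is a standard device for coordinate descent (Nesterov, 2012; Lu & Xiao, 2013). Closest to our work is that of Tappenden et al. (2015), who apply it to the parallel method of Richtárik & Takáč (2012). Our Lemma 2 is essentially their Lemma 6, stopped before the linear model is replaced by the objective, and we telescope as in their Theorem 3. For SVMs, that theorem controls only the dual, and its iteration bound contains a term of order $n/(b\epsilon)$. Shalev-Shwartz & Zhang (2013) point to the same two weaknesses in earlier coordinate descent analyses. Our observation is that both can be removed within this argument. Keeping the linear model gives access to the duality gap, and boundedness of the dual domain makes the potential contract geometrically.

## 2. Support Vector Machines

We absorb the labels into the examples, writing $x_i$ for $y_ix_i$. Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $\|x_i\|\le1$, and let $\lambda>0$. The primal objective, minimized over $\mathbb R^d$, is
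$$P(w):=\frac1n\sum_{i=1}^n[1-\langle w,x_i\rangle]_++\frac\lambda2\|w\|^2 .$$
The dual objective, maximized over the box $B:=[0,1]^n$, is
$$D(\alpha):=\frac1n\sum_{i=1}^n\alpha_i-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha):=\frac1{\lambda n}X\alpha .$$
Let $w^*$ and $\alpha^*$ be optimal points. Both objectives come from the Lagrangian
$$\mathcal L(w,u):=\frac1n\sum_{i=1}^nu_i\big(1-\langle w,x_i\rangle\big)+\frac\lambda2\|w\|^2 .$$
Indeed, let $\chi_i(w)$ be $1$ if $\langle w,x_i\rangle<1$ and $0$ otherwise. Maximizing over each coordinate, and completing the square, give respectively
$$P(w)=\max_{u\in B}\mathcal L(w,u)=\mathcal L(w,\chi(w)),\tag{1}$$
$$\mathcal L(w,u)=D(u)+\tfrac\lambda2\|w-w(u)\|^2 .\tag{2}$$
In particular $D(u)\le P(w)$ for all $w$ and all $u\in B$. Hence the *duality gap*
$$G(\alpha):=P(w(\alpha))-D(\alpha)$$
bounds $P(w(\alpha))-P(w^*)$ from above. The gap is convex, since $P$ and $-D$ are convex and $w(\cdot)$ is linear.

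We write $A\in\mathrm{Rand}(b)$ for a uniformly random $b$-element subset of $\{1,\dots,n\}$. Mini-batches at different iterations are independent. The vector $v_{[A]}$ agrees with $v$ on $A$ and is zero elsewhere.

## 3. Mini-Batches in the Primal Method

Fix $\sigma>0$ with $\sigma^2\ge\frac1n\|X\|^2$, where $\|X\|$ is the spectral norm. Put $\theta:=\frac{b-1}{n-1}$ (with $\theta:=0$ if $n=1$), and
$$\beta_b:=1+\theta(n\sigma^2-1),\qquad p:=\frac bn,\qquad q(v):=\frac{\beta_b}{2\lambda n^2}\|v\|^2,\qquad R:=\frac{\beta_b}{2\lambda n}.$$
Since $B$ has squared diameter $n$,
$$0\le q(u-u')\le R\qquad\text{for all }u,u'\in B.\tag{3}$$
The spectral norm enters both analyses only through the following bound of Takáč et al. (2013).

**Lemma 1.** *For $v\in\mathbb R^n$ and $A\in\mathrm{Rand}(b)$, we have $\frac\lambda2\,\mathbb E\|w(v_{[A]})\|^2\le p\,q(v)$.*

*Proof.* An index lies in $A$ with probability $p$, and two distinct indices both do with probability $p\theta$. Therefore
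$$\mathbb E\|Xv_{[A]}\|^2=p(1-\theta)\sum_iv_i^2\|x_i\|^2+p\theta\|Xv\|^2\le p\beta_b\|v\|^2 .$$
Divide by $2\lambda n^2$. ∎

The rest of this section is not needed for SDCA. Mini-batched Pegasos starts at $w^{(1)}=0$, draws $A_t\in\mathrm{Rand}(b)$, and sets
$$w^{(t+1)}=w^{(t)}-\frac1t\big(w^{(t)}-z^{(t)}\big),\qquad z^{(t)}:=\frac1{\lambda b}\sum_{i\in A_t}\chi_i(w^{(t)})\,x_i .$$
Takáč et al. (2013) prove the next theorem, with $30$ in place of $11$, by bounding second moments and invoking Rakhlin et al. (2012). We follow the same outline, but finish directly by multiplying by $t$ and telescoping, as Lacoste-Julien et al. (2012) do for weighted averages.

**Theorem 1.** *For $T\ge1$, the point $\bar w:=\frac2T\sum_{t=\lfloor T/2\rfloor+1}^Tw^{(t)}$ satisfies*
$$\mathbb E P(\bar w)-P(w^*)\le\frac{\beta_b}b\cdot\frac{11}{\lambda T}.$$

*Proof.* Let $K:=\beta_b/(\lambda b)$. For fixed $u\in B$, the vector $z=w(u_{[A]})/p$ has mean $w(u)$, so Lemma 1 gives
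$$\lambda\|w(u)\|^2\le\lambda\,\mathbb E\|z\|^2\le K.\tag{4}$$
Thus $\lambda\mathbb E\|z^{(t)}\|^2\le K$. Each iterate after the first is the average of the earlier vectors $z^{(\tau)}$. Hence $\lambda\mathbb E\|w^{(t)}\|^2\le K$ and $\lambda\mathbb E\|w^{(t)}-z^{(t)}\|^2\le4K$.

Put $d_t:=\frac\lambda2\mathbb E\|w^{(t)}-w^*\|^2$ and $\pi_t:=\mathbb EP(w^{(t)})-P(w^*)$. By (1) and (2), $\lambda(w-w(\chi(w)))$ is a subgradient of $P$ at $w$. Since $P$ is $\lambda$-strongly convex,
$$\lambda\,\mathbb E\langle w^{(t)}-z^{(t)},w^{(t)}-w^*\rangle\ge\pi_t+d_t\qquad\text{and}\qquad\pi_t\ge d_t .$$
Expanding the square in $d_{t+1}$ now gives
$$t\,d_{t+1}\le(t-1)d_t-\pi_t+2K/t.\tag{5}$$
Multiplying by $t$ and using $\pi_t\ge d_t$ yields $t^2d_{t+1}\le(t-1)^2d_t+2K$. So $m\,d_{m+1}\le2K$ for all $m\ge0$. Take $m=\lfloor T/2\rfloor$ and sum (5):
$$\sum_{t=m+1}^T\pi_t\le2K+2K\,\frac{T-m}{m+1}\le4K .$$
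By convexity, the mean $\tilde w$ of these $T-m\ge T/2$ iterates has expected suboptimality at most $8K/T$.

If $T$ is even, then $\bar w=\tilde w$. If $T$ is odd, then $\bar w=(1+\frac1T)\tilde w$. The subgradient inequality at $\bar w$, with (4) and $\lambda\mathbb E\|\tilde w\|^2\le K$, then gives
$$\mathbb E[P(\bar w)-P(\tilde w)]\le\tfrac\lambda T\,\mathbb E\langle\bar w-w(\chi(\bar w)),\tilde w\rangle\le3K/T.\qquad∎$$

## 4. Mini-Batches in the Dual Method

### 4.1 One Safe Step

At $\alpha\in B$, with $w=w(\alpha)$, safe mini-batched SDCA draws $A\in\mathrm{Rand}(b)$ and moves to
$$\alpha^+:=\alpha+\delta_{[A]},\qquad\delta_i:=\mathrm{clip}_{[-\alpha_i,\,1-\alpha_i]}\frac{\lambda n(1-\langle w,x_i\rangle)}{\beta_b},\tag{6}$$
where $\mathrm{clip}_I$ is the projection onto the interval $I$. We define $\delta_i$ for every $i$, so that $\delta$ does not depend on $A$. Coordinate by coordinate, (6) says that
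$$\alpha+\delta\quad\text{maximizes}\quad f(u):=\mathcal L(w,u)-q(u-\alpha)\quad\text{over }u\in B.\tag{7}$$
Each coordinate moves with probability $p$. So for every *separable* function $\varphi$, meaning a sum of functions of single coordinates,
$$\mathbb E\,\varphi(\alpha^+)-\varphi(\alpha)=p\,[\varphi(\alpha+\delta)-\varphi(\alpha)].\tag{8}$$

**Lemma 2.** *For all $\alpha,u\in B$, with $w=w(\alpha)$,*
$$\mathbb ED(\alpha^+)-D(\alpha)\ \ge\ p\,\big[\mathcal L(w,u)-D(\alpha)-q(u-\alpha)+q(u-\alpha-\delta)\big].$$

*Proof.* By (2), $D(\alpha)=\mathcal L(w,\alpha)$ and $D(\alpha^+)=\mathcal L(w,\alpha^+)-\frac\lambda2\|w(\delta_{[A]})\|^2$. Applying (8) to $\mathcal L(w,\cdot)$ and Lemma 1 to $\delta$, we get
$$\mathbb ED(\alpha^+)-D(\alpha)\ge p\,[f(\alpha+\delta)-D(\alpha)].$$
It remains to note that $f(\alpha+\delta)\ge f(u)+q(u-\alpha-\delta)$, the usual bound at the maximizer of a strongly concave function. Explicitly, with $a=\alpha+\delta$ and $0<\tau<1$, we have
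$$f(a)\ge f((1-\tau)a+\tau u)\ge(1-\tau)f(a)+\tau f(u)+\tau(1-\tau)q(u-a).$$
Subtract $(1-\tau)f(a)$, divide by $\tau$, and let $\tau\to0$. ∎

### 4.2 The Duality Gap

**Theorem 2.** *Run the updates (6) from $\alpha^{(0)}=0$. Let $\epsilon>0$, and let $t_0,T_0,T$ be integers with*
$$t_0\ge\Big[\frac nb\log\frac{2\lambda n}{\beta_b}\Big]_+,\qquad T_0\ge t_0+\frac{\beta_b}b\Big[\frac2{\lambda\epsilon}-\frac n{\beta_b}\Big]_+,\qquad T\ge T_0+\max\Big\{\frac nb,\ \frac{\beta_b}b\frac1{\lambda\epsilon}\Big\}.$$
*Then $\bar\alpha:=\frac1{T-T_0}\sum_{t=T_0}^{T-1}\alpha^{(t)}$ satisfies*
$$\mathbb EP(w(\bar\alpha))-P(w^*)\le\mathbb EG(\bar\alpha)\le\epsilon .$$

The first and third requirements are those of Takáč et al. (2013). Their lower bound on $T_0-t_0$ is exactly twice ours, so their theorem follows.

*Proof.* Let $e_t:=D(\alpha^*)-\mathbb ED(\alpha^{(t)})\ge0$ and $N:=T-T_0$. We apply Lemma 2 at $\alpha=\alpha^{(t)}$, conditionally on the past, with two choices of $u$.

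*First choice: $u=\alpha+s(\chi(w)-\alpha)$, with $s\in[0,1]$.* Concavity of $\mathcal L(w,\cdot)$, with (1) and (2), gives $\mathcal L(w,u)-D(\alpha)\ge sG(\alpha)$. By (3), $q(u-\alpha)\le s^2R$. Dropping the last term of the lemma,
$$e_t-e_{t+1}\ge p\,\big[s\,\mathbb EG(\alpha^{(t)})-s^2R\big].\tag{9}$$
With $s=0$, this shows that $e_t$ is nonincreasing. With $s=1/(pN)\le1$, summing over $T_0\le t<T$ and using convexity of $G$ gives
$$\mathbb EG(\bar\alpha)\le e_{T_0}+\frac R{pN}.\tag{10}$$

*Second choice: $u=\alpha^*$.* Let $r_t:=\mathbb E\,q(\alpha^*-\alpha^{(t)})$, which lies in $[0,R]$. By (2), $\mathcal L(w,\alpha^*)\ge D(\alpha^*)$. So the lemma, with (8) applied to $q(\alpha^*-\cdot)$, gives $e_t-e_{t+1}\ge pe_t+r_{t+1}-r_t$. Thus $\Phi_t:=e_t+r_t-R$ satisfies
$$\Phi_{t+1}\le\Phi_t-pe_t,\qquad e_t-R\le\Phi_t\le e_t .$$
In the first inequality, use $e_t\ge\Phi_t$ for $t<t_0$, and $e_t\ge e_{T_0}$ for $t_0\le t<T_0$. This gives
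$$e_{T_0}-R\le\Phi_{T_0}\le(1-p)^{t_0}e_0-p(T_0-t_0)\,e_{T_0}.\tag{11}$$

Solving (11) for $e_{T_0}$ and substituting in (10), we obtain
$$\mathbb EG(\bar\alpha)\le\frac{R+e_0\exp(-pt_0)}{1+p(T_0-t_0)}+\frac R{p(T-T_0)}.\tag{12}$$
Here $e_0=D(\alpha^*)\le P(0)=1$. The three requirements give, in order,
$$\exp(-pt_0)\le R,\qquad 1+p(T_0-t_0)\ge4R/\epsilon,\qquad p(T-T_0)\ge2R/\epsilon .$$
Each term in (12) is therefore at most $\epsilon/2$. ∎

**Comparison with the inductive proof.** The speedup factor $b/\beta_b$ is unchanged, and the coefficient of $\frac{\beta_b}{b\lambda\epsilon}$ in the total iteration count falls from $5$ to $3$.

The earlier proof derives its dual rate from (9) and $\mathbb EG(\alpha^{(t)})\ge e_t$ alone. No schedule for $s$ can recover (11) from these two facts. To see this, consider the numerical sequence $e_0=R$, $e_{t+1}=e_t-pe_t^2/(4R)$, and take the gap equal to $e_t$. It satisfies (9) for every $s$. Since $1/e_{t+1}-1/e_t\to p/(4R)$, it behaves like $4R/(pt)$, whereas (11) with $t_0=0$ would bound it by $2R/(1+pt)$. The improvement comes from the term $q(u-\alpha-\delta)$ in Lemma 2, which is also what makes the induction unnecessary.

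## 5. Conclusion

**Contribution.** The duality gap guarantee for safe mini-batched SDCA follows from a second-moment computation and one inequality for a single step. All inequalities summed over time have constant coefficients. They lead to the explicit bound (12), in which the role of each iteration requirement is visible.

**Generality.** The proof of Theorem 2 uses the sampling only through (8) and Lemma 1. So (12) holds for any sampling that includes each index with probability $p$, and any $q(v)=\sum_ic_iv_i^2$ with $c_i>0$ for which the inequality of Lemma 1 is valid. One takes (7) as the update and any $R$ satisfying (3). This includes the example-dependent step sizes and distributed samplings of Takáč et al. (2015).

## A. Lipschitz Losses

Replace the $i$th hinge term of $P$ by $\ell_i(\langle w,x_i\rangle)$, where $\ell_i:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz. Let $\ell_i^*(a):=\sup_z(az-\ell_i(z))$, and define
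$$B:=\{u:\ \ell_i^*(-u_i)<\infty\text{ for all }i\},\qquad D(u):=-\frac1n\sum_i\ell_i^*(-u_i)-\frac\lambda2\|w(u)\|^2,$$
$$\mathcal L(w,u):=-\frac1n\sum_i\big(\ell_i^*(-u_i)+u_i\langle w,x_i\rangle\big)+\frac\lambda2\|w\|^2 .$$
Choose $\chi_i(w)\in-\partial\ell_i(\langle w,x_i\rangle)$, and define the SDCA step by (7). Every fact used in Section 4 remains true:

- Identity (1) is the Fenchel–Young inequality together with its equality case. Identity (2) is the same completion of the square.
- The function $\mathcal L(w,\cdot)$ is separable and concave, and $G$ is convex.
- Since $\ell_i(z)\le\ell_i(0)+L|z|$, we have $\ell_i^*(a)=\infty$ for $|a|>L$. Thus $B$ is a product of intervals inside $[-L,L]^n$. If $\Gamma>0$ bounds their squared lengths, then (3) holds with $R=\Gamma\beta_b/(2\lambda n)$. One can always take $\Gamma=4L^2$, and $\Gamma=1$ for the hinge loss.
- The maxima defining $\alpha^*$ and $\delta$ are attained. Their objectives, extended by $-\infty$ outside $B$, are upper semicontinuous on the compact cube $[-L,L]^n$.

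Hence (12) holds, by the same proof, from any $\alpha^{(0)}\in B$, with $e_0=D(\alpha^*)-D(\alpha^{(0)})$. It gives $\mathbb EG(\bar\alpha)\le\epsilon$ whenever
$$t_0\ge\Big[\frac nb\log\frac{2\lambda ne_0}{\Gamma\beta_b}\Big]_+,\qquad T_0\ge t_0+\frac{\beta_b}b\Big[\frac{2\Gamma}{\lambda\epsilon}-\frac n{\beta_b}\Big]_+,\qquad T\ge T_0+\max\Big\{\frac nb,\ \frac{\beta_b}b\frac\Gamma{\lambda\epsilon}\Big\}.$$
These are the requirements in the appendix of Takáč et al. (2013), again with the middle one halved. The constant printed there as $4L$ should read $4L^2$, as in Takáč et al. (2015).

For Pegasos, $B\subseteq[-L,L]^n$ gives (4) with $K=L^2\beta_b/(\lambda b)$. Theorem 1 therefore holds with its right-hand side multiplied by $L^2$.
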